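# Worst-case directional error of the three-stage BH procedure under positively dependent *p*-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-stage directional Benjamini–Hochberg (BH) procedure controls the mixed directional false discovery rate (mdFDR) at level $\alpha$ when its $m$ subregions are independent. We determine how much of this guarantee remains when the two-sided $p$-values, null and nonnull, are positively regression dependent across subregions. For statistics with normal, $t$ or shifted symmetric log-concave marginal distributions, the mdFDR is at most $\alpha(1+\kappa\sqrt{\log m})$, where $\kappa=0.3190\ldots$, and the constant $\kappa$ is best possible. For every fixed $\alpha$ and sufficiently large $m$, we construct marginally normal statistics whose mdFDR is arbitrarily close to one. With at least two tests per subregion, the $p$-value vectors of the subregions can even be independent, so that only the signs carry dependence. The deterioration is slow: for the 150 subregions of the East African vegetation study, our conditions bound the mdFDR by $1.1\alpha$.

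## 1. Introduction

A map of vegetation change is useful mainly for its signs. Reporting growth at a site that is in decline can do more harm than reporting change at a stable site. The mdFDR of Benjamini and Yekutieli (2005) counts both mistakes. It is the expected proportion of discoveries that are either true null hypotheses or effects reported with the wrong sign.

Clements, Sarkar, Zhao and Kim (2014) controlled this rate for satellite measurements of East Africa. They divided the region into subregions, applied the method of Benjamini and Hochberg (1995) across subregions, and used Bonferroni corrections within them. Their theorem requires independent subregions. They raised the question of whether it extends to a condition like positive regression dependence on a subset (PRDS), and examined correlated subregions by simulation.

For the ordinary false discovery rate (FDR), PRDS of the $p$-values is sufficient [Benjamini and Yekutieli (2001), Sarkar (2002)]. Directional results have mostly required independence [Benjamini and Yekutieli (2005), Guo, Sarkar and Peddada (2010), Leung and Tran (2024)]. Guo and Romano (2015) handled some forms of dependence by recasting the problem in terms of one-sided hypotheses. Recently, Dobriban (2026) showed that BH can exceed its level for correlated two-sided Gaussian tests, and Lei (2026) studied the size of the excess. The $p$-values in such counterexamples cannot be PRDS, since the ordinary FDR already fails. For PRDS two-sided $p$-values, the best general bound we know for the directional errors is the one valid under arbitrary dependence, which is about $(\alpha/2)\log m$.

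In this article, we show that PRDS of the $p$-values does not give mdFDR control, and we find the asymptotically exact size of the failure. If the condition holds at every hypothesis, and the marginal distributions satisfy a likelihood ratio inequality met by normal and $t$ statistics, the worst inflation factor is $(\kappa+o(1))\sqrt{\log m}$. This also covers the usual directional BH procedure. With two or more tests per subregion, independence of the subregions' $p$-value vectors does not reduce the factor.

Section 2 sets out the testing problem, and Section 3 states the results. Section 4 evaluates the bound for the East African design, and Section 5 contains concluding remarks. The proofs are in the Appendix.

## 2. The statistical problem

Subregion $i$, for $i=1,\dots,m$, contains $n_i$ hypotheses $H_{ij}:\theta_{ij}=0$. The index $j$ runs over both locations and seasons. Each hypothesis has a statistic $T_{ij}$ with a continuous symmetric null distribution $F$, and a two-sided $p$-value $P_{ij}=2F(-|T_{ij}|)$. For $\alpha\in(0,1)$, put

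$$X_{ij}=\frac{mn_iP_{ij}}{\alpha},\qquad N(r)=\#\{i:\min_jX_{ij}\le r\},\qquad M(r)=\#\{(i,j):X_{ij}\le r\}.$$

The second and third stages of Clements et al. (2014) amount to a single comparison, so their method can be written as follows.

**Procedure 1 (Three-stage directional BH).**

*Stage 1.* Find $S=\max\{r\in\{0,\dots,m\}:N(r)\ge r\}$.

*Stages 2 and 3.* Reject $H_{ij}$ if $X_{ij}\le S$, and report the sign of $T_{ij}$ as the sign of $\theta_{ij}$.

When every $n_i=1$, this is the directional BH procedure. The number of rejections is $R=M(S)\ge S$, and

$$\mathrm{mdFDR}=E\left[\frac{\#\{(i,j):X_{ij}\le S,\ \theta_{ij}T_{ij}\le0\}}{\max(R,1)}\right].$$

We write $\pi_0$ for the average, over subregions, of the proportion of true null hypotheses.

## 3. The main results

### 3.1. Background and conditions

Let $S_i\ge1$ be the value of $S$ when the $p$-values of subregion $i$ are replaced by zeros. Always $S\le S_i$. If $X_{ij}\le S_i$, then $N(S_i)\ge S_i$, and so $S=S_i$. Thus $H_{ij}$ is rejected exactly when $X_{ij}\le S_i$, and

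$$\mathrm{mdFDR}\le\sum_{i,j}E\left[\frac{I(X_{ij}\le S_i,\ \theta_{ij}T_{ij}\le0)}{S_i}\right].\tag{3.1}$$

This reduction is the one used by Clements et al. (2014) and Guo and Sarkar (2020).

**Condition D.** For every $(i,j)$ and every bounded coordinatewise nondecreasing function $\phi$ of the $p$-values outside subregion $i$, $E(\phi\mid P_{ij}=p)$ is nondecreasing in $p$.

Condition D holds if the subregions' $p$-value vectors are independent. It also holds if the whole $p$-value vector is PRDS on the set of all hypotheses. Unlike the condition needed for the FDR, it is imposed at false nulls as well.

For a false null, write the density of its $p$-value as $a+h$, where $a$ comes from statistics with the correct sign and $h$ from those with the wrong sign.

**Condition M.** Null $p$-values are uniform. For each false null, $h$ is nondecreasing, $0<h\le1/2$ and $ah\le1/4$.

Two standard models satisfy this condition. Take $\theta>0$ and $p=2F(-t)$. If $T-\theta$ has a positive symmetric log-concave density $f$, then

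$$a(p)=\frac{f(t-\theta)}{2f(t)},\qquad h(p)=\frac{f(t+\theta)}{2f(t)},$$

and Condition M follows from the symmetry and concavity of $\log f$.

For a $t$ statistic with $\nu$ degrees of freedom and noncentrality $\theta$, the values $2a$ and $2h$ equal $e^{-\theta^2/2}Ee^{\pm\theta u\chi}$. Here $u=t/\sqrt{\nu+t^2}$, and $\chi$ is the length of a standard normal vector in $\mathbb R^{\nu+1}$. The requirements on $h$ alone are immediate. The Gaussian concentration inequality $Ee^{s(\chi-E\chi)}\le e^{s^2/2}$ gives $ah\le1/4$.

### 3.2. An upper bound

Let $\lambda_*=1.2564\ldots$ be the positive root of $e^\lambda=1+2\lambda$, and define

$$\kappa=\frac{1-e^{-\lambda_*}}{2\sqrt{\lambda_*}}=\sqrt{\lambda_*}\,e^{-\lambda_*}=0.3190\ldots,$$

$$c_m=\min\{1+\kappa\sqrt{\log m},\ 0.892+0.04\log m\}.$$

**Theorem 3.1.** *Under Conditions D and M, for all $m$, $\alpha$ and subregion sizes, Procedure 1 satisfies*

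$$\mathrm{mdFDR}\le\alpha\{\pi_0+(1-\pi_0)c_m\}.$$

In particular, the nominal level is kept when $m\le14$, and the mdFDR is below $1.45\alpha$ when $m\le10^6$.

### 3.3. Lower bounds

In the next two theorems, all subregions have the same fixed size $n$.

**Theorem 3.2.** *Let $n\ge1$. Let $W(m,\alpha)$ be the supremum of the mdFDR of Procedure 1 over all means and all joint distributions for which each $T_{ij}$ is $N(\theta_{ij},1)$ and the $p$-values are PRDS on the set of all hypotheses. As $m\to\infty$:*

*(a) $W(m,\alpha)\to1$ for every fixed $\alpha$;*

*(b) $\sup_\alpha W(m,\alpha)/\alpha=(\kappa+o(1))\sqrt{\log m}$.*

The examples behind this theorem contain strongly dependent $p$-values. The freedom allowed within subregions lets us remove all dependence between the $p$-values of different subregions.

**Theorem 3.3.** *Let $n\ge2$. Let $W'(m,\alpha)$ be the supremum of the mdFDR of Procedure 1 over joint distributions for which the $m$ vectors $(P_{i1},\dots,P_{in})$ are independent and the marginal distributions are as specified below. As $m\to\infty$:*

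*(a) for $N(\theta_{ij},1)$ marginals, $W'(m,\alpha)\to1$ for every fixed $\alpha$;*

*(b) for marginals satisfying Condition M, or just for shifted Laplace marginals,*

$$W'(m,\alpha)=(\kappa+o(1))\,\alpha\sqrt{\log m}\quad\text{uniformly in }\alpha\le2/\sqrt{\log m};$$

*(c) if null statistics are $N(0,1)$, and at false nulls $\operatorname{sign}(\theta_{ij})T_{ij}$ need only be stochastically at least as large as $N(0,1)$, then $W'(m,\alpha)=(1/2+o(1))\,\alpha\log m$ whenever $\alpha\log m\to0$.*

These examples do not contradict the theorem of Clements et al. (2014), whose proof uses independence of the signed statistics. They show that independence of the $p$-values cannot take its place. Part (c) assumes only the marginal ordering used in that proof, and shows that Theorem 3.1 needs more than this ordering. Theorems 3.1 and 3.3(b) also identify the appropriate correction.

**Corollary 3.1.** *Under Conditions D and M, Procedure 1 run at $\alpha=q/\max(1,c_m)$ has mdFDR at most $q$. For fixed $n\ge2$ and $0<q\le0.6$, its worst-case mdFDR under these conditions tends to $q$ as $m\to\infty$.*

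The constructions spread $S$ over many scales and place the errors just below the rejection threshold. This idea is familiar from examples under arbitrary dependence [Hommel (1983), Guo and Rao (2008)]. Here the $p$-values that produce the errors are not allowed to follow the threshold, but their signs can.

Informally, suppose $S$ is equally likely to lie near each of $L$ geometrically spaced values. A weak signal multiplies its correct tail by $e^s$ and its wrong tail by $e^{-s}$. If $e^{2s}=L$, it has just enough wrong-sign probability to be wrong whenever $S$ lies at the scale immediately above its own value of $X$. Such signals supply a fraction of about $\alpha\sqrt L/2$ of the discoveries, and $L$ can be of order $\log m$.

## 4. Consequences for the East African analysis

The vegetation study used $m=150$ and $\alpha=0.05$. Here $c_{150}<1.093$, whereas the harmonic bound for the directional errors has the factor $\frac12\sum_{r\le150}1/r\approx2.80$. Under Conditions D and M, the mdFDR of Procedure 1 is therefore at most $0.0547$, and at most $0.0505$ if $\pi_0\ge0.9$. Running it at level $0.045$ guarantees an mdFDR below $0.05$.

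We have not checked the two conditions on the satellite data. In particular, the trend statistics used there are only approximately normal.

## 5. Discussion and concluding remarks

Positive dependence of two-sided $p$-values protects fully against Type I errors, but only partly against wrong signs. No bound on the inflation holds uniformly in $m$. Under Conditions D and M, however, doubling the nominal level requires more than $10^{12}$ subregions.

Correlations need not reveal the problem. In the normal example of Theorem 3.3(a), each statistic can be coupled to agree, with probability tending to one, with its counterpart in a model with independent subregions. All correlations between subregions therefore tend to zero.

Our examples are not jointly normal, and we do not treat positive dependence conditions on the signed statistics or the adaptive procedure of Clements et al. (2014). We also leave open the case of normal marginals with all $p$-values independent, including those within a subregion.

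## Appendix: Proofs

### A.1. Proof of Theorem 3.1

For $\lambda\in(0,\infty]$, define

$$\psi(\lambda)=1-(1+\lambda)e^{-\lambda},\qquad\varphi_\lambda(v)=\frac{(e^{-v}-e^{-\lambda})_+}{\psi(\lambda)}I(v\ge0),$$

with $\psi(\infty)=1$. Each $\varphi_\lambda$ is a right-continuous probability density. For $\lambda<\lambda'$, the ratio $\varphi_\lambda/\varphi_{\lambda'}$ is nonincreasing on $[0,\lambda')$, so the family is stochastically increasing in $\lambda$.

The derivative of $e^{-\lambda}\psi(\lambda)$ is $e^{-2\lambda}(1+2\lambda-e^\lambda)$. Hence this function increases up to $\lambda_*$ and decreases afterward, and

$$\max_\lambda e^{-\lambda}\psi(\lambda)=\kappa^2.\tag{A.1}$$

Fix $(i,j)$, write $X=X_{ij}$, and let $E_x$ denote expectation given $X=x$. Since $S_i$ is a nonincreasing function of the $p$-values outside subregion $i$, Condition D makes its conditional law stochastically nonincreasing in $x$. The following lemma extends the telescoping argument of Benjamini and Yekutieli (2001), which corresponds to $\lambda\equiv\infty$.

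**Lemma A.1.** *For every nondecreasing function $\lambda:(0,m)\to(0,\infty]$,*

$$\int_0^mE_x\big[\varphi_{\lambda(x)}(\log S_i-\log x)\big]\frac{dx}{x}\le1.$$

*Proof.* For $x=e^u$, let $Y_u=\log S_i-V$, where $S_i$ has its conditional law given $X=x$ and $V$ is independent with density $\varphi_{\lambda(x)}$. Then $Y_u$ is stochastically nonincreasing in $u$. Put $Q(u)=\Pr(Y_u\le u)$. For $\epsilon>0$,

$$Q(u)-Q(u-\epsilon)\ge\Pr(u-\epsilon<Y_u\le u)=E_x\int_{\log S_i-u}^{\log S_i-u+\epsilon}\varphi_{\lambda(x)}(v)\,dv.$$

Thus $Q$ is nondecreasing. By right-continuity and Fatou's lemma, $Q'(u)\ge E_x\varphi_{\lambda(x)}(\log S_i-u)$ almost everywhere. Finally, $\int Q'\le1$. ∎

Write the $(i,j)$ term of (3.1) as $\alpha J/(mn_i)$. For a true null,

$$J=\int_0^mE_x[I(S_i\ge x)/S_i]\,dx\le1,$$

by the lemma with $\lambda\equiv\infty$. It remains to prove $J\le c_m$ for a false null.

Regard $a$ and $h$ as functions of $x$, and let $B$ be the event of a wrong sign. Then

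$$J=\int_0^mA(x)\,dx,\qquad A(x)=(a+h)E_x\left[\frac{I(B)I(S_i\ge x)}{S_i}\right],$$

and $(a+h)E_xI(B)=h$. By Condition M, $a+h\le\bar g:=h+1/(4h)$, and $\bar g$ is nonincreasing in $x$.

Choose $K\in(0,1/2)$ and put

$$\mu=\sup_{K<t\le1/2}\left(t+\frac1{4t}\right)\psi\left(\log\frac tK\right).$$

Define $\lambda(x)$ by $\psi(\lambda(x))=\min\{1,\mu/\bar g(x)\}$. This function is nondecreasing. Moreover, $he^{-\lambda}\le K$. This is clear if $h\le K$, and otherwise the definition of $\mu$ gives $\lambda\ge\log(h/K)$.

For any $\tau\ge0$,

$$\frac{I(B)I(S_i\ge x)}{S_i}\le\tau I(B)+\left(\frac1{S_i}-\tau\right)_+I(S_i\ge x).$$

Take $\tau=\min\{1,e^{-\lambda(x)}/x\}$. Because $S_i\ge1$, the last term equals $x^{-1}\psi(\lambda)\varphi_\lambda(\log S_i-\log x)$. Consequently,

$$A(x)\le\min\left\{\frac12,\frac Kx\right\}+\frac\mu xE_x\varphi_{\lambda(x)}(\log S_i-\log x).$$

Integration and Lemma A.1 give

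$$J\le\mu+K\log m+K\{1-\log(2K)\}.\tag{A.2}$$

By (A.1), $\mu\le1/2+\kappa^2/(4K)$, and the last term of (A.2) is at most $1/2$. For $m\ge2$, the choice $K=\kappa/(2\sqrt{\log m})$ yields $J\le1+\kappa\sqrt{\log m}$. For $m=1$, we have $J\le1/2$ directly.

For the other bound, take $K=1/25$. Then $\mu$ is the supremum over $1<y\le12.5$ of $f_1(y)+f_2(y)$, where

$$f_1(y)=\frac{y-1-\log y}{25},\qquad f_2(y)=\frac{25(y-1-\log y)}{4y^2}.$$

The function $f_1$ increases. The function $f_2$ is at most $25\kappa^2/4$ and decreases for $y\ge e^{\lambda_*}=3.51\ldots$. These facts give the following upper bounds.

| Range of $y$ | $[1,5]$ | $[5,6.5]$ | $[6.5,8]$ | $[8,10]$ | $[10,11.5]$ | $[11.5,12.5]$ |
|---|---|---|---|---|---|---|
| $f_1$ | 0.096 | 0.146 | 0.197 | 0.268 | 0.323 | 0.359 |
| $f_2$ | 0.637 | 0.598 | 0.537 | 0.481 | 0.419 | 0.381 |

Hence $\mu\le3/4$, and (A.2) gives $J\le0.892+0.04\log m$. Summing over $(i,j)$ proves the theorem. ∎

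### A.2. Attaching signs to *p*-values

All effects in our examples are positive. Some statistics, called *drivers*, determine the scale of $S$. The others, called *targets*, produce the errors. The *intensity* of a set of statistics is the sum of the densities of their $X$ values.

Take $0<\eta\le1/50$, $\rho>(1+\eta)/(1-\eta)$, an integer $L\ge2$ and $r_0\ge2$. Put

$$r_k=r_0\rho^k\quad(k=1,\dots,L),\qquad b=2r_L.$$

**Lemma A.2.** *Prescribe marginal laws for the statistics and a compatible joint law for their $p$-values. Suppose that:*

*(i) on $[1,b]$, the targets have intensity at least $v_0$, and each target has $\ell(x):=\Pr(T<0\mid X=x)\ge1/(L+1)$;*

*(ii) for each target and each $k=1,\dots,L$, there is an event $E_k$, determined by the other $p$-values and independent of the target's own, with*

$$\frac{1-2\eta}{L+1}\le\Pr(E_k)\le\frac1{L+1};$$

*(iii) on $E_k\cap\{X\le(1-\eta)r_k\}$, that target is rejected and $R\le(1+6\eta)r_k$.*

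*Then there are statistics with the prescribed marginals and the prescribed joint law of $p$-values for which*

$$\mathrm{mdFDR}\ge(1-9\eta)\,v_0\,(1-\rho^{-1})\frac L{L+1}.$$

*Proof.* Draw the $p$-values, and then draw the signs conditionally independently. Suppose a target has $X=x$ in the window $((1-\eta)r_{k-1},(1-\eta)r_k]$. Make its sign negative with probability one on $E_k$, and with probability $\{\ell(x)-\Pr(E_k)\}/\{1-\Pr(E_k)\}$ off $E_k$. In every other case, use the prescribed law of the sign given the statistic's own $p$-value. By (ii), all marginals are correct.

The $k$th window contributes at least

$$v_0(1-\eta)(r_k-r_{k-1})\cdot\frac{1-2\eta}{L+1}\cdot\frac1{(1+6\eta)r_k}$$

to the mdFDR. Sum over $k$. ∎

We also need some facts about normal tails. Let $z=\Phi^{-1}(1-\alpha/(2mn))$, and let $T$ be $N(\theta,1)$ with $\theta=s/z$ and $s>0$. At the point corresponding to $|T|=t$, the density of $X$ is

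$$g(x)=\frac{\alpha}{mn}e^{-\theta^2/2}\cosh(\theta t),$$

which is nonincreasing in $x$. Also $\ell(x)=1/(1+e^{2\theta t})$, so $\ell(x)\ge1/(L+1)$ for $x\ge1$ whenever $e^{2s}\le L$.

Now let $\alpha/m\to0$ with $s$, $b$ and $n$ fixed. By Mills' ratio, the interval of $t$ corresponding to $1\le x\le b$ has length tending to zero, and

$$g(x)\sim\frac{\alpha\cosh s}{mn}\ \text{ uniformly on }[1,b],\qquad\Pr(X\le1)\sim\frac{\alpha\cosh s}{mn}.\tag{A.3}$$

### A.3. Proof of Theorem 3.2

Fix the parameters of Section A.2, with $r_0$ sufficiently large in terms of $\eta$ alone. Fix $0<s\le\frac12\log L$. We let $\alpha/m\to0$ subject to

$$b\le\eta m,\qquad v:=\alpha\cosh s\le1-3\eta.$$

Put $d_0=0$ and $d_k=\lceil(1-v)r_k\rceil$. Place $d_L$ drivers in distinct subregions. For drivers numbered $d_{k-1}+1,\dots,d_k$, choose the normal mean so that

$$\Pr(X\le1)=\frac{L-k+1}{L+1}.$$

Generate all driver $p$-values as quantile transforms of one uniform variable $U$. Every remaining statistic is a target with mean $s/z$. The target $p$-values are independent of each other and of $U$.

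This $p$-value vector is PRDS on every coordinate. Conditioning on a target leaves the law of the others unchanged. Conditioning on a driver fixes the other drivers as increasing functions of it.

For a driver, $\Pr(1<X\le b)\to0$, because normal densities are bounded. Therefore, for small $\alpha/m$, on the event

$$A_k=\left\{\frac{L-k+\eta}{L+1}<U\le\frac{L-k+1}{L+1}\right\},$$

exactly $d_k$ drivers have $X\le1$, and all other drivers have $X>b$.

By (A.3), the target intensity on $[1,b]$ is $(1+o(1))\{1-d_L/(mn)\}v$. It is eventually at least $(1-2\eta)v$. It also equals $v+o(1)$, since $vd_L/m\to0$.

Fix one target, and let $Z(r)$ count the other targets with $X\le r$. Let $G$ be the event on which:

- $|Z(r)-vr|\le\eta^2r$ for all integers $r\in[r_0,b]$;
- $Z(r)\le(v+\eta^2)r$ for all integers $r>b$;
- the targets counted by $Z(b)$ lie in distinct subregions, none containing a driver.

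The target intensity is nonincreasing, so Bernstein's inequality bounds the probability that either of the first two requirements fails by $Ce^{-cr_0}$, with $c,C>0$ depending only on $\eta$. The third fails with probability $O(\alpha/m)$, since each target has $X\le b$ with probability $O(\alpha/m)$. Thus $\Pr(G)\ge1-\eta$ eventually. As $G$ is independent of $U$, the event $E_k=A_k\cap G$ satisfies (ii) of Lemma A.2.

On $E_k$, at $r=\lceil(1-\eta)r_k\rceil$,

$$N(r)-r\ge(1-v)(r_k-r)-\eta^2r>0.$$

For integers $(1+\eta)r_k<r\le b$,

$$M(r)-r\le2+\eta^2r-(1-v)(r-r_k)<0.$$

For $r>b$, the last inequality holds with $r_L$ in place of $r_k$. Since $N\le M$, we obtain $(1-\eta)r_k\le S\le(1+\eta)r_k$ and $R\le(1+\eta)r_k+1$. This verifies (iii), and hence

$$W(m,\alpha)\ge(1-11\eta)\,\alpha\cosh(s)\,(1-\rho^{-1})\frac L{L+1}.\tag{A.4}$$

For (a), fix $\alpha$ and take $\eta$ small. Choose $\alpha\cosh s=1-3\eta$, $\rho=1/\eta$ and $L\ge\max(e^{2s},1/\eta)$. Then (A.4) holds for all large $m$, and its right-hand side tends to one as $\eta\to0$.

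For (b), fix a large $m$ and take $\rho=e^{\lambda_*}$. Let $L$ be the largest integer with $b\le\eta m$, so that $L\sim(\log m)/\lambda_*$, and take $s=\frac12\log L$. For sufficiently small $\alpha$, (A.4) gives

$$W(m,\alpha)/\alpha\ge(1-11\eta-o(1))\,\kappa\sqrt{\log m}.$$

Let $m\to\infty$ and then $\eta\to0$. Theorem 3.1 supplies the matching upper bound. ∎

### A.4. Proof of Theorem 3.3

*Step 1: A coupling within a subregion.* Let $g$ be a density with $n\int_0^bg\le1$, and let $g\le\gamma\le ng$ on $[0,b]$. We construct $n$ variables with density $g$ whose minimum has density $\gamma$ on $[0,b]$.

Draw $Y$ with density $\gamma$ on $[0,b]$, putting the remaining mass at infinity. Independently, draw $Y'$ from $g$ conditioned on $(b,\infty)$. Start with all coordinates equal to $Y'$. If $Y=x\le b$, replace all of them by $x$ with probability $\{ng(x)/\gamma(x)-1\}/(n-1)$, and otherwise replace one chosen uniformly.

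A given coordinate is replaced with probability $g(x)/\gamma(x)$, so its density is $g$. The minimum has density $\gamma$ on $[0,b]$ and at most $g$ beyond $b$.

*Step 2: The expected stage 1 count.* Let $d=\lceil\eta m\rceil$ subregions consist of drivers and the others of targets, with one marginal law for each type. Denote the two intensities by $\iota_D$ and $\iota_T$. Let $0<v\le1-3\eta$ and $w=1+\eta-v$. Suppose that both intensities are nonincreasing and that

$$\begin{gathered}b\le\eta m/2,\qquad\int_0^1(\iota_T+\iota_D)\le2,\\ |\iota_T-v|\le\eta v/10\quad\text{and}\quad|\iota_D-w|\le\eta/10\quad\text{on }[1,b].\end{gathered}\tag{A.5}$$

We verify these assumptions in Step 4. They imply $n\int_0^bg\le2b/(\eta m)\le1$ for either type.

Put $\delta=\eta^2/8$ and $I_k=[(1-\eta)r_k,(1+\eta)r_k]$. These intervals are disjoint. For parameters $y_1,\dots,y_L\in[0,1]$, define

$$\zeta(x)=(1-\delta)x+\frac{2\delta}\eta\sum_{k=1}^Ly_k(\eta r_k-|x-r_k|)_+.$$

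Then $|\zeta'-1|\le\eta/2$ almost everywhere.

Generate the subregions independently by Step 1. In target subregions, take $\gamma=ng$. In driver subregions, take $\gamma=ng$ on $[0,1]$ and $\gamma=(\zeta'-\iota_T)/d$ on $[1,b]$. This is permitted because $n\ge2$ and (A.5) give

$$\iota_T+\iota_D/n\le1-\eta/2,\qquad\iota_T+\iota_D\ge1+\eta/2\qquad\text{on }[1,b].$$

It follows that $|EN(r)-\zeta(r)|\le2$ on $[1,b]$, and that $EN(r)$ has slope at most $1-\eta/2$ beyond $b$. Also $EM(r)\le2+(1+2\eta)r$ for $r\ge1$.

*Step 3: The distribution of $S_i$.* Fix a target subregion $i$. Let $N_i$ and $M_i$ be the counts $N$ and $M$ after its $p$-values are set to zero, so that $N\le N_i\le N+1$ and $M\le M_i\le M+n$. The counts are sums of independent variables bounded by $n$.

By Bernstein's inequality and a union bound, each of the following events has probability at most $\epsilon_0=Ce^{-cr_0}$, where $c,C>0$ depend only on $\eta$ and $n$:

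1. $N_i(r)\ge r$ for some integer $r\ge r_0$ outside $\bigcup_{k:y_k>0}I_k$;
2. $N_i(\lceil r_k\rceil)<\lceil r_k\rceil$, for a given $k$ with $y_k=1$;
3. $M_i(r)>(1+3\eta)r$ for some integer $r\ge r_0$.

For the first event we use $EN(r)\le(1-\delta)r+2$, and for the second we use $\zeta(r_k)=(1+\delta)r_k$. Assume that

$$\epsilon_0\le\eta/(L+1).\tag{A.6}$$

Let $F_k=\Pr\{S_i\ge(1-\eta)r_k\}$ and $F_{L+1}=0$. The value $F_k$ is determined by the distribution functions of the subregion minima at integers $r\ge(1-\eta)r_k$. It therefore depends continuously on $y_k,\dots,y_L$ and does not depend on the earlier parameters.

At $y_k=0$ we have $F_k\le F_{k+1}+\epsilon_0$, and at $y_k=1$ we have $F_k\ge1-\epsilon_0$. Applying the intermediate value theorem successively for $k=L,\dots,1$, we can arrange that

$$F_k=\frac{L-k+1}{L+1}\qquad\text{for every }k.$$

The same parameters work for all target subregions, by symmetry.

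Set $E_k=\{S_i\in I_k,\ M_i(S_i)\le(1+3\eta)S_i\}$. This event is independent of the $p$-values in subregion $i$. Its probability lies between $1/(L+1)-2\epsilon_0$ and $1/(L+1)$. On $E_k$, a target of that subregion with $X\le(1-\eta)r_k$ is rejected, and then $S=S_i$ and $R\le(1+3\eta)(1+\eta)r_k$. Lemma A.2 gives

$$W'(m,\alpha)\ge(1-10\eta)\,v\,(1-\rho^{-1})\frac L{L+1},\tag{A.7}$$

provided the targets have $\ell\ge1/(L+1)$ on $[1,b]$.

*Step 4: The marginal laws.* For (a), take $\eta$ small, $v=1-3\eta$ and $\rho=1/\eta$. Define $s,s'>0$ by

$$(1-\eta)\alpha\cosh s=v,\qquad\eta\alpha\cosh s'=w.$$

Fix $L\ge\max(e^{2s},1/\eta)$, and then fix $r_0$ satisfying (A.6). Give targets the normal mean $s/z$ and drivers the mean $s'/z$. By (A.3), conditions (A.5) hold for all large $m$. The right-hand side of (A.7) tends to one as $\eta\to0$.

For (b), consider the Laplace density $e^{-|t-\theta|}/2$. Its $p$-value density is nonincreasing. On $p\le e^{-\theta}$, this density equals $\cosh\theta$, and the wrong-sign probability is $1/(1+e^{2\theta})$.

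Take $\rho=e^{\lambda_*}$ and $r_0=\log m$, and let $L$ be the largest integer with $b\le\eta m/2$. Then $L\sim(\log m)/\lambda_*$, and (A.6) holds for large $m$. Give targets the shift $\theta=\frac12\log L$, and put

$$v=(1-d/m)\,\alpha\cosh\theta.$$

Since $\alpha\le2/\sqrt{\log m}$, we have $v\le(1+o(1))/\sqrt{\lambda_*}<1-3\eta$. Choose the driver shift $\theta'$ so that $(d/m)\alpha\cosh\theta'=w$.

A type occupying $k\ge\eta m$ subregions, with initial intensity $\iota\le2$, has constant intensity at least up to $nk/(2\iota)\ge\eta m/2$. This follows from $e^\theta\le2\cosh\theta$. Hence (A.5) holds, and (A.7) gives

$$W'(m,\alpha)\ge(1-11\eta-o(1))\,\kappa\alpha\sqrt{\log m},$$

uniformly over the stated range of $\alpha$. Let $\eta\to0$ and use Theorem 3.1 for the upper bound.

For (c), take a constant $\beta\ge1$. Let $P$ be uniform on $(0,1/\beta)$, and let the sign be negative with probability $1/(2\beta)$, independently of $P$. For $p=2\Phi(-t)$ with $t>0$,

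$$\Pr(T\le-t)\le p/2\le\Pr(T\ge t),$$

so this marginal law has the required ordering.

Take $\rho=e^\lambda$ for a fixed $\lambda>0$, take $\eta$ small, and choose $r_0$ and $L$ as in (b). Use $\beta=(L+1)/2$ for targets, so that $v=(1-d/m)\alpha(L+1)/2\to0$. Use $\beta=wm/(d\alpha)$ for drivers. Both intensities are again constant on $[0,b]$, and (A.7) gives

$$W'(m,\alpha)\ge(1-11\eta-o(1))\,\frac{1-e^{-\lambda}}\lambda\cdot\frac{\alpha\log m}2.$$

Let $\eta\to0$ and then $\lambda\to0$.

For the upper bound in (c), a true null contributes at most $\alpha/(mn)$ to (3.1), as in Section A.1. For a false null, the ordering gives $\Pr(\text{wrong sign},\,X\le x)\le\alpha x/(2mn)$. Since $S_i\ge\lceil X\rceil$ upon rejection, its contribution is at most

$$\frac\alpha{2mn}\sum_{r=1}^m\frac1r.$$

Summing over the $mn$ hypotheses completes the proof. ∎
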